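\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Le}{\mathscr{L}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{Which Moments Certify that a Measure\\ Is Supported on Curves?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d\mu(x,t)$ be a probability measure on $[0,1]^2$ whose $t$-marginal is
the Lebesgue measure. Lasserre gave conditions on all the moments
$\gamma_i(j)=\int x^it^j\,d\mu$ which imply that $\mu$ is supported on a
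trajectory $t\mapsto x(t)$, and which are necessary under a boundedness
assumption. We treat any number $r$ of trajectories, with no such assumption,
and determine which moments are needed. A set of moments of bounded degree in
$x$ decides the question for every $\mu$ if and only if it meets $2r$ rows
$(\gamma_i(j))_j$, $i\geq1$, and satisfies the M\"untz condition in $2r-1$ of
them. We then characterize the measures for which finitely many moments are a
certificate. For $r=1$ they are exactly those supported on a semialgebraic
trajectory, and the certificate is H\"older stable. Finally, we find the exact
worst-case order of the accuracy that truncated and inexact moments can
certify for trajectories of a given H\"older smoothness.
\end{abstract}

\noindent\emph{Key words:} moment problem; Legendre--Fourier series; M\"untz
systems; semialgebraic functions

\noindent\emph{Mathematics Subject Classification:} 44A60; 42C10; 41A30; 14P10

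\section{Introduction}

A compactly supported measure is determined by its moments, so every geometric
property of its support is encoded in them. It is much less clear \emph{which}
moments carry a given property, and what survives when only a few are known,
with errors. We study these issues in the setting of Lasserre~\cite{L}:
\begin{itemize}\itemsep=0pt
\item $d\mu(x,t)$ is a probability measure on $[0,1]^2$ with marginal $dt$ in
the variable $t$;
\item the data are moments $\gamma_i(j)=\int x^it^j\,d\mu$, arranged in
\emph{rows} $\bg_i=(\gamma_i(j))_{j\geq0}$.
\end{itemize}
The goal is to tell whether $\mu$ is supported on a trajectory, that is, on
the graph of a Borel function $t\mapsto x(t)$, or more generally on $r$
trajectories.

For $r=1$ the main result of~\cite{L} is as follows. A triangular matrix $\bD$
turns each row into a sequence of Legendre--Fourier coefficients. Let
$(\bD\bg_1)^{(i)}$ be the limit in $\ell^2$, if it exists, of the coefficients
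of the $i$-th powers of the partial sums of the series with coefficients
$\bD\bg_1$. By \cite[Theorem~3.1]{L}, the identities
\begin{equation}\label{star}
\bD\bg_i=(\bD\bg_1)^{(i)},\qquad i=2,3,\ldots,
\end{equation}
are sufficient for $\mu$ to be supported on a trajectory, and they are
necessary provided that those partial sums are uniformly bounded. They involve
every moment, and the proviso cannot be deleted (Remark~\ref{rem-star}). The
paper ends by asking for conditions that use finitely many approximate moments.

\medskip
{\bf Motivation.} The question arises whenever a problem about functions is
relaxed to a linear problem about measures.

-- \emph{Optimal control and optimal transport.} Semidefinite relaxations such
as those of~\cite{LHPT} return finitely many approximate moments of an
occupation measure or of a transport plan. One wants to know whether this
measure describes a classical solution. When there are several classical
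solutions, for instance by symmetry, their mixtures are optimal too, and this
leads to $r>1$.

-- \emph{Recovery of a graph from moments.} The Christoffel--Darboux method
of~\cite{MPWHL} reconstructs a function from the moments of a measure that is
\emph{assumed} to lie on its graph. Henrion and Lasserre~\cite{HL} showed that
such a measure minimizes every moment among the measures with the same rows
$\bg_0$ and $\bg_1$, and recovered it from these two infinite rows. With
finitely many moments the standard tool is the kernel of the moment matrix. It
sees only the Zariski closure of the support, so it cannot select one branch of
an irreducible curve. The recent work~\cite{KMWM} makes such a selection by a
heuristic thresholding step.

\medskip
{\bf Contribution.} We prove three results, each for every $r\geq1$.

Theorem~\ref{th-main} replaces \eqref{star} by one scalar identity, which is
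necessary and sufficient with no proviso. It then classifies the sets of
moments, taken from finitely many rows, on which \emph{any} necessary and
sufficient condition can be based. For $r=1$ one needs exactly a M\"untz
subsequence of one row and one moment from another row. The scalar identity is
the elementary part. For $r=1$ it says that a conditional variance vanishes,
and the computation of that variance from moments appears in~\cite{AC}. The
classification is the new part.

Theorem~\ref{th-finite} answers the question of~\cite{L} by describing all the
measures for which finitely many moments are a certificate. For $r=1$ this
happens if and only if the trajectory is semialgebraic, jumps being allowed.
The certificate can always be taken to be a single linear equation in the
moments, and it is H\"older stable under errors. The key step is that every
semialgebraic function of one variable is, outside a finite set, the unique
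partial minimizer of a bivariate polynomial. Henrion, Korda and Lasserre
\cite[Section~2]{HKL} obtained such representations for functions with two
polynomial pieces and for functions that are the only solution of a system of
polynomial equations. Representations of semialgebraic functions with
auxiliary variables are given in~\cite{BLPV}. For $r\geq2$, semialgebraic
trajectories are not enough (Example~\ref{ex-cubic}).

Theorem~\ref{th-rate} covers the case where only an approximate conclusion is
possible. For trajectories of smoothness $s$, moments of degree at most $n$ in
$t$, known within $\varepsilon$, certify a mean square defect of order
$\min\{n,\log_2(1/\varepsilon)\}^{-2s}$. The first $2r$ rows achieve this
order, and all the rows together do no better.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Let $\N=\{0,1,\ldots\}$, and let $\M$ be the set of Borel probability measures
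on $[0,1]^2$ with $t$-marginal $dt$. Each $\mu\in\M$ disintegrates as
$d\mu=\mu_t(dx)\,dt$, with probability measures $\mu_t$ on $[0,1]$. Thus
\[
\gamma_i(j)=\gamma^\mu_i(j)=\int_0^1t^jf_i^\mu(t)\,dt,
\qquad f_i^\mu(t):=\int x^i\,d\mu_t(x).
\]
We say that $\mu$ is \emph{supported on $r$ trajectories} if it gives full mass
to the union of the graphs of $r$ Borel functions $x_k\colon[0,1]\to[0,1]$, not
necessarily distinct. The \emph{defect} of $\mu$ is
\[
V_r(\mu):=\int_0^1\Big(\min_{z\in[0,1]^r}
\int\prod_{k=1}^r(x-z_k)^2\,d\mu_t(x)\Big)dt .
\]
In particular $V_1(\mu)$ is the mean square distance, in the direction of $x$,
from $\mu$ to the nearest trajectory.

For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its
coefficients. The orthonormal shifted Legendre polynomials are
\[
\Le_j(t)=\sum_{k=0}^j\Delta_{jk}t^k,\qquad
\Delta_{jk}=(-1)^{j+k}\sqrt{2j+1}\binom jk\binom{j+k}k,
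\]
and $\bD=(\Delta_{jk})$. Since $\binom{j+k}k\leq2^{j+k}$, we have
$|\Le_j|_1\leq\sqrt{2j+1}\,6^j$.

For $0\leq i,k<r$ and $0\leq j,l\leq n$ put
$\mathbf M_{r,n}[(i,j),(k,l)]=\gamma_{i+k}(j+l)$ and
$\mathbf b_{r,n}[(i,j)]=\gamma_{r+i}(j)$. The Moore--Penrose inverse of a
matrix $\mathbf M$ is written $\mathbf M^\dagger$.

A set $J\subset\N$ is a \emph{M\"untz set} if $\sum_{j\in J}1/(j+1)=\infty$. By
M\"untz's theorem, the monomials $t^j$, $j\in J$, then span a dense subspace of
$L_2([0,1])$. For this theorem and those of Jackson and Markov, see~\cite{DL}.

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets
$\{f>0\}$ with $f$ a polynomial. A function is semialgebraic if its graph is.
We use the following standard facts~\cite{BCR,vdD}.
\begin{itemize}\itemsep=0pt
\item Sets defined from semialgebraic data by first-order formulas are
semialgebraic. A semialgebraic null subset of $\R$ is finite.
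\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function of one variable is continuous outside a finite
set, and some nonzero polynomial vanishes on its graph. If it is positive on
$(0,1]$, it is bounded below near $0$ by a power of the variable.
\end{itemize}

\subsection{Some preliminary results}

\begin{Proposition}\label{prop-defect}
Let $\mu\in\M$.
\begin{enumerate}\itemsep=0pt
\item[$(a)$] The measure $\mu$ is supported on $r$ trajectories if and only if
the support of $\mu_t$ has at most $r$ points for almost every $t$, and if and
only if $V_r(\mu)=0$.
\item[$(b)$] $V_r(\mu)$ is the minimum of $\int G^2\,d\mu$ over the functions
$G=x^r-\sum_{i<r}a_i(t)x^i$ with bounded Borel coefficients $a_i$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The function minimized in the definition of $V_r$ is Borel in $t$ and
continuous in $z$. By the measurable maximum theorem
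\cite[Theorem~18.19]{AB} it has a Borel minimizer $z(t)$. Hence
$V_r(\mu)=\int\prod_k(x-z_k(t))^2\,d\mu$, which gives $(a)$ and shows that the
value $V_r(\mu)$ is attained in $(b)$. If $\zeta\in\mathbb C$ and $z$ is the
point of $[0,1]$ nearest to $\zeta$, then $|x-z|\leq|x-\zeta|$ on $[0,1]$.
Applying this to the roots of $G(\cdot,t)$ gives $\int G^2\,d\mu\geq V_r(\mu)$.
\end{proof}

The next two lemmas belong to the classical theory of Chebyshev
systems~\cite{KS}. We include proofs of the exact forms that we need.

\begin{Lemma}\label{lem-descartes}
Let $m\geq0$, let $0<\xi_1<\dots<\xi_m$, and let $e_0<\dots<e_m$ be in $\N$.
There is a polynomial $H=\sum_kc_kx^{e_k}$ with $(-1)^{m-k}c_k>0$ that has the
sign of $\prod_l(x-\xi_l)$ at every $x>0$.
\end{Lemma}

\begin{proof}
The $m$ equations $H(\xi_l)=0$ have a nonzero solution $(c_k)$. By Descartes'
rule of signs, the $c_k$ are nonzero and alternate in sign, and the $\xi_l$
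are simple zeros and the only positive ones. Normalize so that $c_m>0$.
\end{proof}

\begin{Lemma}\label{lem-cheb}
$(a)$ Let $E\subset\N$ have $k$ elements, one of which is $0$. There are
probability measures $\sigma$, $\tau$ on $[0,1]$, with disjoint supports of
$\lfloor(k+1)/2\rfloor$ and $\lceil(k+1)/2\rceil$ points respectively, such
that $\int x^i\,d\sigma=\int x^i\,d\tau$ for all $i\in E$.

$(b)$ Let $E$ consist of $2r-1$ positive integers, let $i_*\notin E$ be a
positive integer, and put $\kappa=(-1)^{\#\{i\in E:\,i>i_*\}}$. Let
$\sigma\neq\tau$ be probability measures on $[0,1]$ with
$\int x^i\,d\sigma=\int x^i\,d\tau$ for all $i\in E$. If the support of
$\sigma$ has at most $r$ points, then $\kappa\int x^{i_*}\,d(\tau-\sigma)>0$.
\end{Lemma}

\begin{proof}
$(a)$ Fix $k+1$ points of $(0,1]$. They carry a nonzero signed measure $\eta$
that annihilates $x^i$ for all $i\in E$. Suppose that its nonzero weights, read
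from left to right, change sign $m\leq k-1$ times. Then
Lemma~\ref{lem-descartes}, with $m+1$ exponents from $E$ and one zero at each
sign change, gives $\int H\,d\eta\neq0$, which is false. So the $k+1$ weights
are nonzero and alternate. The positive and negative parts of $\eta$ have equal
mass, and after normalization they give $\sigma$ and $\tau$.

$(b)$ Put $F(x)=(\tau-\sigma)((x,1])$. This function is not zero almost
everywhere on $(0,1)$, and
\[
\int x^i\,d(\tau-\sigma)=i\int_0^1x^{i-1}F(x)\,dx,\qquad i\geq1 .
\]
Let $z_1<\dots<z_k$, $k\leq r$, be the atoms of $\sigma$. Then $F\leq0$ on
$(0,z_1)$, $F\geq0$ on $(z_k,1)$, and $F$ is nonincreasing on each
$(z_l,z_{l+1})$. Choose $w_l\in[z_l,z_{l+1}]$ with $F\geq0$ on $(z_l,w_l)$ and
$F\leq0$ on $(w_l,z_{l+1})$. Then
$F(x)\prod_{l\leq k}(x-z_l)\prod_{l<k}(x-w_l)\geq0$ on $(0,1)$. Deleting factors
equal to $x$ and pairs of equal factors, we obtain $0<\xi_1<\dots<\xi_m$, with
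$m\leq2r-1$, such that $F(x)\prod_l(x-\xi_l)\geq0$ almost everywhere. Hence
$\int_0^1FH\,dx>0$ for every $H$ that Lemma~\ref{lem-descartes} attaches to
these points.

If $m\leq2r-2$, we can choose the exponents of $H$ among the numbers $i-1$,
$i\in E$. Then $\int_0^1FH\,dx=0$, a contradiction. So $m=2r-1$, and we use the
exponents $i-1$, $i\in E\cup\{i_*\}$. Only the term in $x^{i_*-1}$ contributes
to the integral, and its coefficient has the sign $\kappa$.
\end{proof}

We next need a bisection theorem for infinitely many monomials. It combines
Lindenstrauss's proof of Lyapunov's convexity theorem~\cite{Lin} with the
following inequality of Borwein and Erd\'elyi~\cite{BE}. \emph{Let
$0=\lambda_0<\lambda_1<\cdots$ satisfy $\sum_{k\geq1}1/\lambda_k<\infty$, and
let $a>0$. There is a constant $c$ such that
$\sup_{[0,\varrho]}|p|\leq c\sup_B|p|$ for every
$p\in\operatorname{span}\{t^{\lambda_k}\}$ and every set $B\subset[\varrho,1]$
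of measure at least $a$.}

\begin{Lemma}\label{lem-muntz}
If $J\subset\N$ is not a M\"untz set, there is a Borel set $A\subset[0,1]$ with
$\int_At^j\,dt=\frac12\int_0^1t^j\,dt$ for all $j\in J$.
\end{Lemma}

\begin{proof}
By adding the powers of $2$ we may assume that $J$ is infinite. The functions
$g\in L_\infty([0,1])$ with $|g|\leq1$ and $\int_0^1t^jg\,dt=0$ for all
$j\in J$ form a nonempty, convex, weak-$*$ compact set. Let $g$ be an extreme
point. If $|g|=1$ almost everywhere, take $A=\{g=1\}$.

Otherwise there are $\eta>0$ and a set $B\subset[\eta,1]$ of measure $2a>0$ on
which $|g|\leq1-\eta$. Let $q\in\operatorname{span}\{t^j:j\in J\}$ and
$p=1-tq$. We have $|p|\leq\|p\|_{L_1(B)}/a$ on a subset of $B$ of measure at
least $a$. The Borwein--Erd\'elyi inequality for the exponents
$\{0\}\cup(J+1)$ gives
\[
1=|p(0)|\leq\frac ca\|p\|_{L_1(B)}\leq\frac ca\|t^{-1}-q\|_{L_1(B)} .
\]
So these polynomials $q$ are not dense in $L_1(B)$. By the Hahn--Banach theorem
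they are annihilated by some nonzero $g_1$ that vanishes outside $B$ and
satisfies $|g_1|\leq\eta$. Both $g+g_1$ and $g-g_1$ lie in the convex set,
contrary to the choice of $g$.
\end{proof}

The following lemma is the source of all our finite certificates. Its proof
uses the one-dimensional case of the Br\"ocker--Scheiderer theorem
\cite[Section~6.5]{BCR}: \emph{if $Z$ is a real algebraic set of dimension one
and $f$, $g$ are polynomials, then $Z\cap\{f>0,\,g>0\}=Z\cap\{h>0\}$ for some
polynomial $h$.} The form of the polynomial that we build, a square plus a term
that is critical on every branch, is the one used for two polynomial branches
in \cite[Lemma~2.1]{HKL}.

\begin{Lemma}\label{lem-argmin}
Let $y\colon[0,1]\to\R$ be semialgebraic. There is $\pi\in\R[u,t]$ such that,
for all but finitely many $t\in[0,1]$, the point $y(t)$ is the unique minimizer
of $\pi(\cdot,t)$ on $\R$.
\end{Lemma}

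\begin{proof}
Let $\Gamma=\{(y(t),t):t\in[0,1]\}$, and take a nonzero polynomial vanishing on
$\Gamma$. Let $P_1,\dots,P_m$ be those of its irreducible factors, listed
without repetition, that vanish at infinitely many points of $\Gamma$. Each
$P_l$ has positive degree in $u$, and its real zero set $Z_l$ has dimension one.
The product $P=P_1\cdots P_m$ vanishes at all but finitely many points of
$\Gamma$.

\emph{Step 1: separating the branch by a sign.} By B\'ezout's theorem, a
polynomial not divisible by $P_l$ has finitely many zeros on $Z_l$. Consider
the subsets of $Z_l$ that differ by a finite set from $Z_l\cap\{f>0\}$ for some
such polynomial $f$. This family contains the empty set (take $f=-1$), so it
contains $Z_l\cap\{f>0\}$ for every polynomial $f$. It is closed under
complements (use $-f$), and under intersections by the Br\"ocker--Scheiderer
theorem. It therefore contains every semialgebraic subset of $Z_l$, and in
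particular $Z_l\setminus\Gamma$.

So there is a polynomial $g_l$ which, with finitely many exceptions, is positive
on $Z_l\setminus\Gamma$ and negative on $Z_l\cap\Gamma$. Put
$q_0=\sum_lg_l\prod_{k\neq l}P_k^2$. With finitely many exceptions, $q_0$ is
negative on $\Gamma$ and positive on $\{P=0\}\setminus\Gamma$.

\emph{Step 2: making the branches critical.} By Gauss's lemma, $P$ is
square-free in $\R(t)[u]$. Hence $AP+B\,\partial_uP=D$ for some
$A,B\in\R[u,t]$ and some nonzero $D\in\R[t]$. Put
\[
q=D^2q_0-DBP\,\partial_uq_0 .
\]
On $\{P=0\}$ we have $q=D^2q_0$ and
$\partial_uq=D(D-B\,\partial_uP)\,\partial_uq_0=0$. Consequently, for all $t$
outside a finite set, the roots of $P(\cdot,t)$ are simple, $y(t)$ is one of
them, $\partial_uq(y(t),t)=0$, and
\begin{equation}\label{signs}
q(y(t),t)<0<q(u,t)\quad\text{for every other real root $u$ of $P(\cdot,t)$.}
\end{equation}

\emph{Step 3: penalization.} Let $W=(1+u^2)^kP^2$, where $k=\deg_uq$. For $t$ as
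above put
\[
\beta(t)=\sup\left\{\frac{q(y(t),t)-q(u,t)}{W(u,t)}:\
u\in\R,\ P(u,t)\neq0\right\}.
\]
The quotient is bounded near $y(t)$, because there the denominator has a zero
of order exactly two and the numerator a zero of order at least two. It is
negative near the other roots by \eqref{signs}, and it is bounded at infinity.
So $\beta(t)$ is finite.

The function $\beta$ is semialgebraic. Hence it satisfies an identity
$\sum_{i=0}^da_i(t)\beta(t)^i=0$ with $a_i\in\R[t]$, $a_d\neq0$ and $d\geq1$.
Where $a_d(t)\neq0$, Cauchy's bound for roots gives
\[
\beta(t)\leq1+\max_{i<d}\left|\frac{a_i(t)}{a_d(t)}\right|
<2+\sum_{i<d}\frac{a_i(t)^2}{a_d(t)^2}=:K(t).
\]
For these $t$, the function $q(u,t)+K(t)W(u,t)$ is strictly larger at every
$u\neq y(t)$ than at $y(t)$. This follows from $K(t)>\beta(t)$ if
$P(u,t)\neq0$, and from \eqref{signs} if $P(u,t)=0$. The polynomial
$\pi=a_d^2\,(q+KW)$ therefore has the required property.
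\end{proof}

Our last lemma is a form of the Strang--Fix property of B-splines.

\begin{Lemma}\label{lem-spline}
Let $m\in\N$ and $\ell=1/(4m+4)$. There is a function $w\colon\R\to[0,1]$,
vanishing outside $[0,1/2]$ and with integral $1/4$, such that
$\int t^j\varphi(t)w(t)\,dt=0$ for all $j\leq m$ and all continuous
$\ell$-periodic functions $\varphi$ of mean zero.
\end{Lemma}

\begin{proof}
Let $w$ be the convolution of $1_{[0,1/4]}$ with $m+1$ copies of
$\ell^{-1}1_{[0,\ell]}$. Only the last assertion needs proof. With
$Tg(t)=\ell^{-1}\int_0^\ell g(t+v)\,dv$ we have
$\int gw\,dt=\int_0^{1/4}T^{m+1}g\,dt$. Moreover
\[
T(t^j\varphi)=\sum_{k=0}^j\binom jkt^{j-k}\varphi_k,\qquad
\varphi_k(t)=\frac1\ell\int_0^\ell v^k\varphi(t+v)\,dv .
\]
Here $\varphi_0=0$, and each $\varphi_k$ is continuous and $\ell$-periodic with
mean zero. By induction on $j$, $T^{j+1}(t^j\varphi)=0$.
\end{proof}

\section{Main results}

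The row $\bg_0$ is the same for all measures in $\M$. A choice of moments is
therefore a set $I\subset\{1,2,\ldots\}\times\N$, with rows
$I_i=\{j:(i,j)\in I\}$. Call $I$ \emph{$r$-decisive} if, whenever $\mu,\nu\in\M$
have the same moments indexed by $I$ and $\mu$ is supported on $r$
trajectories, so is $\nu$. This says precisely that some necessary and
sufficient condition can be stated in terms of these moments alone.

\begin{Theorem}\label{th-main}
Let $r\geq1$.
\begin{enumerate}\itemsep=0pt
\item[$(a)$] For every $\mu\in\M$, the numbers
$\gamma_{2r}(0)-\mathbf b_{r,n}^T\mathbf M_{r,n}^\dagger\mathbf b_{r,n}$
decrease to $V_r(\mu)$ as $n\to\infty$. Hence $\mu$ is supported on $r$
trajectories if and only if their limit is zero. For $r=1$ this condition reads
\begin{equation}\label{parseval}
\gamma_2(0)=\|\bD\bg_1\|_{\ell^2}^2 .
\end{equation}
\item[$(b)$] Suppose that
\begin{equation}\label{rows}
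\text{at least $2r$ rows of $I$ are nonempty, and at least $2r-1$ are M\"untz sets.}
\end{equation}
Then $I$ is $r$-decisive. In fact, a measure of $\M$ supported on $r$
trajectories is determined within $\M$ by its moments indexed by $I$.
\item[$(c)$] Conversely, if $I$ is $r$-decisive and has finitely many nonempty
rows, then \eqref{rows} holds.
\end{enumerate}
\end{Theorem}

\begin{proof}
$(a)$ By the normal equations, the $n$-th number is the minimum of
$\int(x^r-\sum_{i<r}a_i(t)x^i)^2\,d\mu$ over polynomials $a_i$ of degree at
most $n$. Polynomials are dense in $L_2([0,1])$, and
$\|a(t)x^i\|_{L_2(\mu)}\leq\|a\|_{L_2([0,1])}$. So these minima decrease to
$V_r(\mu)$, by Proposition~\ref{prop-defect}. For $r=1$, the $\Le_j(t)$ are
orthonormal in $L_2(\mu)$ and $\int x\Le_j(t)\,d\mu=(\bD\bg_1)(j)$. The $n$-th
minimum is then $\gamma_2(0)-\sum_{j\leq n}(\bD\bg_1)(j)^2$.

$(b)$ Let $E$ index $2r-1$ M\"untz rows, and choose $(i_*,j_*)\in I$ with
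$i_*\notin E$. Let $\mu$ be supported on $r$ trajectories, and let $\nu\in\M$
have the same moments indexed by $I$. By M\"untz's theorem, $f_i^\mu=f_i^\nu$
almost everywhere for $i\in E$. By Lemma~\ref{lem-cheb}$(b)$, for almost every
$t$ the number $\kappa(f_{i_*}^\nu(t)-f_{i_*}^\mu(t))$ is nonnegative, and it
vanishes only if $\nu_t=\mu_t$. Its integral against $t^{j_*}\,dt$ is zero, so
$\nu=\mu$.

$(c)$ Suppose first that $I$ has at most $2r-1$ nonempty rows. Choose a set $E$
of $2r$ integers containing $0$ and the indices of these rows, and take
$\sigma$, $\tau$ from Lemma~\ref{lem-cheb}$(a)$. The measures $\sigma(dx)\,dt$
and $\tau(dx)\,dt$ have the same moments indexed by $I$. Since $\sigma$ has $r$
atoms and $\tau$ has $r+1$, the set $I$ is not $r$-decisive.

Suppose next that $I$ has at most $2r-2$ M\"untz rows. Choose a set $E$ of
$2r-1$ integers containing $0$ and their indices. Now
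Lemma~\ref{lem-cheb}$(a)$ gives $\sigma$ and $\tau$ with disjoint supports of
$r$ points each. The set $J=\bigcup_{i\notin E}I_i$ is a finite union of sets
that are not M\"untz sets, so it is not one either. Take $A$ from
Lemma~\ref{lem-muntz}, and define
\[
\mu_t=1_A(t)\,\sigma+(1-1_A(t))\,\tau,\qquad\nu_t=\tfrac12(\sigma+\tau).
\]
Then
\[
\gamma^\mu_i(j)-\gamma^\nu_i(j)
=\int x^i\,d(\sigma-\tau)\cdot\int_0^1t^j\big(1_A(t)-\tfrac12\big)\,dt .
\]
For $(i,j)\in I$, the first factor vanishes if $i\in E$ and the second vanishes
if $i\notin E$. But $\mu_t$ has $r$ atoms and $\nu_t$ has $2r$, so again $I$ is
not $r$-decisive.
\end{proof}

\begin{Remark}
The finiteness assumption in $(c)$ cannot be omitted. All rows of
$I=\{(i,j):j\leq i\}$ are finite. Yet these moments determine the image of $\mu$
under $(x,t)\mapsto(x,xt)$, hence the restriction of $\mu$ to $\{x>0\}$, and
hence $\mu$ itself, because its marginal is known.
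\end{Remark}

\begin{Remark}\label{rem-star}
There are continuous trajectories for which \eqref{star} fails, although
\eqref{parseval} holds. Let $S_n$ be the $n$-th Legendre partial sum operator.
By Gronwall's theorem~\cite{G}, the functional $x\mapsto S_nx(1)$ has norm at
least $c\sqrt n$ on $C([0,1])$. By Markov's inequality, a polynomial $p$ of
degree at most $n$ satisfies $|p|\geq\|p\|_\infty/2$ on an interval of length
$1/(4n^2)$. So the norm of $S_n$ from $C([0,1])$ to $L_6([0,1])$ is at least
$c'n^{1/6}$. By the uniform boundedness principle, $\|S_nx\|_{L_6}$ is unbounded
for some continuous $x$, and after an affine change $0\leq x\leq1$. Then
$(S_nx)^3$ is unbounded in $L_2$, so $(\bD\bg_1)^{(3)}$ does not exist for
$\mu=\delta_{x(t)}\,dt$.
\end{Remark}

\subsection{Finitely many moments}

By Theorem~\ref{th-main}$(c)$, no finite set of moments decides the question
for all measures. Finitely many moments may still settle it for a particular
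measure, and we now determine when they do. The competing measures range over
all of $\M$, with no regularity assumed. For $S\subset[0,1]^2$ write
$S_t=\{x:(x,t)\in S\}$, and put
\[
d_n(\mu,\nu)=\max_{i+j\leq n}|\gamma_i^\mu(j)-\gamma_i^\nu(j)| .
\]

\begin{Theorem}\label{th-finite}
For $\mu\in\M$ and $r\geq1$ the following are equivalent.
\begin{enumerate}\itemsep=0pt
\item[$(a)$] For some $n$, every $\nu\in\M$ with $d_n(\mu,\nu)=0$ is supported
on $r$ trajectories.
\item[$(b)$] There are polynomials $Q_1,\dots,Q_m\in\R[x,t]$ and semialgebraic
functions $y_1,\dots,y_m$ on $[0,1]$ such that the set
\begin{equation}\label{defS}
S=\{(x,t)\in[0,1]^2:\ Q_k(x,t)=y_k(t),\ k=1,\dots,m\}
\end{equation}
satisfies $\mu(S)=1$ and $\#S_t\leq r$ for almost every $t$.
\item[$(c)$] There is $p\in\R[x,t]$ such that $p(\cdot,t)$ has at most $r$
minimizers on $[0,1]$ for almost every $t$, and
\begin{equation}\label{cert}
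\int p\,d\mu=\int_0^1\min_{x\in[0,1]}p(x,t)\,dt .
\end{equation}
\item[$(d)$] There are $n\in\N$ and $C,\alpha>0$ such that
$V_r(\nu)\leq C\,d_n(\mu,\nu)^\alpha$ for all $\nu\in\M$.
\end{enumerate}
For $r=1$, these conditions hold if and only if $\mu=\delta_{x(t)}\,dt$ for a
semialgebraic function $x\colon[0,1]\to[0,1]$. In that case $V_1(\nu)$ may be
replaced in $(d)$ by $\int(x-x(t))^2\,d\nu$.
\end{Theorem}

\begin{proof}
$(a)\Rightarrow(b)$. We locate a face of a moment body, in the spirit of the
core variety of~\cite{BF}, but with a prescribed marginal. Let $\mathcal W$ be
the vector space of polynomials $Q$ of degree at most $n$ such that
$Q(x,t)=y(t)$ holds $\mu$-almost everywhere for some semialgebraic $y$. Take a
basis $Q_1,\dots,Q_m$ of $\mathcal W$, with corresponding functions $y_k$, and
define $S$ by \eqref{defS}. Then $S$ is semialgebraic and $\mu(S)=1$. Its fibres
$S_t$ are compact, and all but finitely many are nonempty.

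Let $\Phi(\nu)$ be the vector of moments of $\nu$ of degree at most $n$, and
consider the convex set
\[
\mathcal C=\{\Phi(\nu):\ \nu\in\M,\ \nu(S)=1\}.
\]
We claim that $\Phi(\mu)$ lies in its relative interior. If not, some linear
functional attains its minimum over $\mathcal C$ at $\Phi(\mu)$ and is not
constant on $\mathcal C$. Write it as $\Phi(\nu)\mapsto\int Q\,d\nu$ with
$\deg Q\leq n$. Put $y(t)=\min_{x\in S_t}Q(x,t)$, with $y(t)=0$ if $S_t$ is
empty. This function is semialgebraic. Comparing $\mu$ with the measure on the
graph of a semialgebraic selection of minimizers, we get
$\int Q\,d\mu\leq\int_0^1y\,dt$. Since $Q\geq y$ on $S$, it follows that
$Q(x,t)=y(t)$ holds $\mu$-almost everywhere. So $Q\in\mathcal W$, say
$Q=\sum_kc_kQ_k$. But then $\int Q\,d\nu=\sum_kc_k\int_0^1y_k\,dt$ for every
$\nu\in\M$ carried by $S$. The functional is thus constant on $\mathcal C$, and
this contradiction proves the claim.

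Suppose now that $T=\{t:\#S_t>r\}$ has positive measure. Select
semialgebraically $r+1$ points in each nonempty fibre $S_t$, distinct when
$t\in T$. Giving them equal weights defines a measure $\nu'\in\M$ carried by
$S$. By the claim, there are $\theta\in(0,1)$ and $\nu''\in\M$ with
$\Phi(\mu)=\Phi(\theta\nu'+(1-\theta)\nu'')$. The conditional measures of
$\theta\nu'+(1-\theta)\nu''$ have at least $r+1$ atoms for almost every
$t\in T$, which contradicts $(a)$.

$(b)\Rightarrow(c)$. Let $\pi_k$ be the polynomial that Lemma~\ref{lem-argmin}
attaches to $y_k$, and put
\[
p(x,t)=\sum_{k=1}^m\pi_k\big(Q_k(x,t),t\big).
\]
For all but finitely many $t$ and all $x\in[0,1]$ we have
$p(x,t)\geq\sum_k\pi_k(y_k(t),t)$, with equality exactly when $x\in S_t$. For
almost every $t$ the fibre $S_t$ is nonempty, and so it is the set of
minimizers of $p(\cdot,t)$. Since $\mu(S)=1$, we obtain \eqref{cert}.

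$(c)\Rightarrow(d)$. Let $n=\deg p$ and
$g(x,t)=p(x,t)-\min_{z\in[0,1]}p(z,t)$. The function $g$ is continuous,
nonnegative and semialgebraic. For $\nu\in\M$ put
$\varepsilon=d_n(\mu,\nu)\leq1$. By \eqref{cert},
\begin{equation}\label{gap}
\int g\,d\nu=\int p\,d\nu-\int p\,d\mu\leq|p|_1\,\varepsilon .
\end{equation}
For $t$ outside a finite set $F$, list the minimizers of $p(\cdot,t)$ as
$x_1(t)\leq\dots\leq x_r(t)$, repeating the largest if necessary. Put $x_k=0$
on $F$. These functions are semialgebraic. After enlarging $F$, we may assume
that $0\in F$ and that they are continuous outside $F$. Let
$G=\prod_k(x-x_k(t))$. For $0<\eta\leq1$ the set
\[
K_\eta=\{(x,t)\in[0,1]^2:\ \operatorname{dist}(t,F)\geq\eta,\
G(x,t)^2\geq\eta\}
\]
is compact, and $g>0$ on it. Hence $\omega(\eta)=\min\{1,\inf_{K_\eta}g\}$ is
positive, nondecreasing and semialgebraic. So $\omega(\eta)\geq c\eta^L$ on
$(0,1]$ for some $c,L>0$. Using $G^2\leq1$, Proposition~\ref{prop-defect}$(b)$
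and \eqref{gap}, we find
\[
V_r(\nu)\leq\int G^2\,d\nu\leq\eta+2\eta\,\#F+\nu(K_\eta)
\leq(1+2\,\#F)\,\eta+\frac{|p|_1\,\varepsilon}{c\,\eta^L}.
\]
Take $\eta=\varepsilon^{1/(L+1)}$, or let $\eta\to0$ if $\varepsilon=0$.

The implication $(d)\Rightarrow(a)$ follows from
Proposition~\ref{prop-defect}$(a)$.

Finally let $r=1$. Under $(c)$, the last display with $\nu=\mu$ shows that
$\mu$ is supported on the semialgebraic trajectory $x_1$. For general $\nu$ it
bounds $\int(x-x_1(t))^2\,d\nu$. Conversely, a semialgebraic trajectory
satisfies $(b)$ with $m=1$, $Q_1=x$ and $y_1(t)=x(t)$.
\end{proof}

\begin{Example}
The trajectory $x(t)=\exp(-t)$ is the numerical example of~\cite{L}. It is not
algebraic on any interval. So for every $n$, its moments of degree at most $n$
are also those of a measure in $\M$ that is not supported on a trajectory. By
contrast, any trajectory made of finitely many algebraic arcs is singled out in
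$\M$ by one linear equation \eqref{cert} in the moments.
\end{Example}

\begin{Example}\label{ex-cubic}
Put $u=2x-1$ and $P=4u^3-3u-(2t-1)$. For $0<t<1$, this polynomial has three
roots $u_1<u_2<u_3$ in $(-1,1)$. They define semialgebraic trajectories $x_1$,
$x_2$, $x_3$. Each measure $\delta_{x_k(t)}\,dt$ is certified by finitely many
moments, although the kernels of its moment matrices cannot tell the three
branches apart.

Now let $\mu_t=\frac12(\delta_{x_1(t)}+\delta_{x_2(t)})$, and suppose that a
polynomial $Q$ agrees $\mu$-almost everywhere with a function of $t$. Modulo
$P$, write $Q=au^2+bu+c$ with $a,b,c\in\R[t]$. Its values at $u_1$ and $u_2$
agree and $u_1+u_2=-u_3$, so $b=au_3$ almost everywhere. But $P$ is irreducible
in $\R[u,t]$, so it has no root in $\R(t)$. Hence $a=b=0$, and $Q$ takes the
same value at $u_3$. Thus every set \eqref{defS} that carries $\mu$ contains all
three branches for almost every $t$. Finitely many moments certify that $\mu$
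is supported on three trajectories (take $Q_1=P$, $y_1=0$), but no finite set
of moments certifies that it is supported on two.
\end{Example}

\subsection{Approximate moments}

Write $s>0$ as $s=k+\theta$ with $k\in\N$ and $0<\theta\leq1$. Let
$\mathcal H^s$ be the set of $C^k$ functions $x\colon[0,1]\to[0,1]$ with
$|x^{(k)}(t)-x^{(k)}(t')|\leq|t-t'|^\theta$. For $n\geq1$ and
$0\leq\varepsilon\leq1/2$, let $R_{r,s}(n,\varepsilon)$ be the supremum of
$V_r(\nu)$ over all pairs $\mu,\nu\in\M$ such that $\mu$ is supported on $r$
trajectories from $\mathcal H^s$ and
\begin{equation}\label{noise}
|\gamma_i^\nu(j)-\gamma_i^\mu(j)|\leq\varepsilon,
\qquad i\geq1,\quad0\leq j\leq n .
\end{equation}
This is the largest defect that such data cannot exclude. The weights that
$\mu$ gives to its trajectories may be arbitrary Borel functions of $t$.

\begin{Theorem}\label{th-rate}
Let $N=\min\{n,\log_2(1/\varepsilon)\}$, with $N=n$ if $\varepsilon=0$. There
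are constants $c,C>0$, depending only on $r$ and $s$, such that
\[
cN^{-2s}\leq R_{r,s}(n,\varepsilon)\leq CN^{-2s}.
\]
The upper bound remains true if \eqref{noise} is required only for $i\leq2r$.
\end{Theorem}

\begin{proof}
All constants below depend only on $r$ and $s$.

\emph{The upper bound.} Since $V_r\leq1$, we may assume that $N\geq12r$. Put
$m=\lfloor N/(12r)\rfloor$. By Jackson's theorem, each trajectory $x_k$ of $\mu$
is within $Cm^{-s}$, uniformly on $[0,1]$, of a polynomial $p_k$ of degree at
most $m$. Let $G=\prod_k(x-p_k(t))$. Then $\int G^2\,d\mu\leq Cm^{-2s}$, and
$G^2$ has degree $2r$ in $x$ and at most $2rm\leq n$ in $t$.

The Legendre coefficients of $p_k$ are bounded by $C$, so
$|p_k|_1\leq C\sum_{j\leq m}\sqrt{2j+1}\,6^j\leq C8^m$. Hence
$|G^2|_1\leq C8^{2rm}\leq C2^{N/2}$. As $\varepsilon\leq2^{-N}$,
Proposition~\ref{prop-defect}$(b)$ gives
\[
V_r(\nu)\leq\int G^2\,d\mu+\varepsilon|G^2|_1
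\leq Cm^{-2s}+C2^{-N/2}\leq CN^{-2s}.
\]

\emph{The lower bound.} Now put $m=\lceil N\rceil$, and take $\ell$ and $w$ from
Lemma~\ref{lem-spline}. Define
\[
\delta=\frac1{2r}\Big(\frac\ell{2\pi}\Big)^s,\qquad
x_1(t)=\delta\sin^2(\pi t/\ell),\qquad x_k(t)=k/r\quad(2\leq k\leq r).
\]
These functions belong to $\mathcal H^s$, and $cN^{-s}\leq\delta\leq1/(2r)$. Let
$\rho$ be the distribution of $x_1(t)$ when $t$ is uniform on a period, and set
\[
\mu_t=\frac1r\sum_{k=1}^r\delta_{x_k(t)},\qquad
\nu_t=\mu_t+\frac{w(t)}r\big(\rho-\delta_{x_1(t)}\big).
\]
Both are probability measures, and
\[
\gamma_i^\mu(j)-\gamma_i^\nu(j)
=\frac1r\int_0^{1/2}t^j\Big(x_1(t)^i-\int x^i\,d\rho\Big)w(t)\,dt .
\]
For every $i$, this difference vanishes when $j\leq m$, by
Lemma~\ref{lem-spline}. When $j>m$, its modulus is at most $2^{-m}$. Either
$m=n$ or $\varepsilon=2^{-N}\geq2^{-m}$, so \eqref{noise} holds.

It remains to bound $V_r(\nu)$ from below. Let $Q\in\R[x]$ be monic of degree
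$r$, and let $a\in[0,\delta/4]$ and $b\in[3\delta/4,\delta]$. The divided
difference of $Q$ at the $r+1$ nodes $a$, $b$ and $k/r$ $(2\leq k\leq r)$
equals $1$. We have $b-a\geq\delta/2$, and all other distances between nodes
are at least $1/r$. So the product of the distances from any node to the others
is at least $\delta r^{1-r}/2$. It follows that
\[
Q(a)^2+Q(b)^2+\sum_{k=2}^rQ(k/r)^2\geq c\,\delta^2 .
\]
The measure $\rho$ gives mass $1/3$ to each of the two intervals. Averaging
over $a$ and $b$ yields $\int Q^2\,d\rho+\sum_{k\geq2}Q(k/r)^2\geq c\,\delta^2$,
with a smaller $c$. Finally
$\nu_t\geq\frac{w(t)}r\big(\rho+\sum_{k\geq2}\delta_{k/r}\big)$ and
$\int w\,dt=1/4$. Therefore $V_r(\nu)\geq c\,\delta^2/(4r)$, which is of order
$N^{-2s}$.
\end{proof}

\subsection{A more general case}

Let the state $x$ range over $[0,1]^d$. The proofs of
$(a)\Rightarrow(b)\Rightarrow(c)$ in Theorem~\ref{th-finite} apply unchanged,
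since Lemma~\ref{lem-argmin} is used only for the scalar functions $y_k$. The
implication $(c)\Rightarrow(a)$ follows from \eqref{gap} with $\varepsilon=0$.
So these three conditions remain equivalent. In particular, a vector-valued
trajectory is certified by finitely many moments if and only if it agrees
almost everywhere with a semialgebraic one.

To extend Theorem~\ref{th-main}$(a)$, choose $(d-1)\binom{r+1}2+1$ distinct
numbers $\theta\in[0,1]$, and consider the linear forms
$d^{-1}\sum_{k=1}^d\theta^{k-1}x_k$. Two distinct points have the same image for
at most $d-1$ values of $\theta$. So any $r+1$ distinct points are separated by
one of these forms. Hence $\mu$ is supported on $r$ trajectories if and only if
each of the corresponding images of $\mu$ in $[0,1]^2$ is. The moments of these
images are explicit linear combinations of those of $\mu$.

On the other hand, Theorem~\ref{th-finite} depends on $t$ being
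one-dimensional. Let $t$ be uniform on $[-1,1]^2$, and let $x(t)=1_A(t)$, where
$A$ is the positive quadrant. No nonzero polynomial is nonnegative on $A$ and
nonpositive on the rest of the square, because the multiplicity of its factor
$t_2$ would have to be both odd and even. So for every $n$, the vector of
moments of $1_A$ of degree at most $n$ is interior to the convex set of such
vectors for functions $0\leq a\leq1$. By mixing with the constant $1/2$, we see
that it is also attained by some $a$ with $0<a<1$. The measure with
conditionals $(1-a(t))\delta_0+a(t)\delta_1$ then has the same moments of degree
at most $n$ as the semialgebraic graph of $1_A$, and it is not supported on a
graph.

\subsection{Discussion}

Suppose that a computation returns numbers $\tilde\gamma_i(j)$, for $i\leq2r$
and $j\leq n$, within $\varepsilon$ of the moments of an unknown $\mu\in\M$. Let
$G$ be any polynomial, monic of degree $r$ in $x$, whose square
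$G^2=\sum g_{ij}x^it^j$ has degree at most $n$ in $t$. Then
\[
V_r(\mu)\leq\sum_{i,j}g_{ij}\tilde\gamma_i(j)+\varepsilon|G^2|_1 .
\]
This bound can be evaluated from the data and needs no assumption on $\mu$. The
proof of Theorem~\ref{th-rate} shows that a suitable $G$ gives the best possible
worst-case order when the trajectories lie in $\mathcal H^s$. An exact
conclusion from finitely many moments is available precisely for the measures
of Theorem~\ref{th-finite}. For them, the dependence on $\varepsilon$ is a power
rather than a logarithm.

Two questions are left open. We have not bounded the degree $n$ or the exponent
$\alpha$ of Theorem~\ref{th-finite} in terms of the number and degrees of the
algebraic arcs. Nor have we classified the $r$-decisive sets with infinitely
many nonempty rows.

\end{document}
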